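Claude

*Autonomous unpublished manuscript*

UDC 519.853.62

# THE LIMITS OF GRADIENT SLIDING AND VARIANCE REDUCTION WHEN ONLY THE SUM IS CONVEX

**Abstract.** A convex function is given as a sum of smooth, possibly nonconvex terms, and each term has its own budget of gradient evaluations. We determine which budget vectors suffice for a given accuracy, up to logarithms and a factor $N^{o(1)}$ in each budget $N$. The lower bound holds for all randomized methods. As a consequence, the condition $mL_f\le L_g$, under which sliding has been combined with variance reduction, is necessary when the regularizer may be nonconvex, and we obtain optimal bounds without it.

## 1. Introduction

In data analysis the objective is usually a sum of terms whose gradients have very different costs. Gradient sliding [10, 11] evaluates each of two convex terms only as often as its own smoothness requires. Variance reduction [1, 8] saves evaluations when there are many terms. For a $\mu$-strongly convex sum of $n$ convex $L_i$-smooth terms, the optimal total is $\tilde O(n+\sum_i\sqrt{L_i/\mu})$ [15].

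Dvinskikh, Omelchenko, Gasnikov and Tyurin [6] combined the two techniques for $f+\frac1m\sum_kg_k$ (see also [7]). They obtained $\tilde O(\sqrt{L_f/\mu})$ evaluations of $\nabla f$ and $\tilde O(\sqrt{mL_g/\mu})$ evaluations of $\nabla g_k$, provided that $mL_f\le L_g$. Their motivating examples have a convex $f$, but their formal hypotheses do not require it.

Much less is known when only the sum is convex. Two terms, one of them nonconvex, can still be separated [9]. An average of $m$ nonconvex $L$-smooth terms can be minimized with $\tilde O(m+m^{3/4}\sqrt{L/\mu})$ evaluations [2]. A matching lower bound is known under mean-square smoothness [18], whereas for individually smooth terms the best one is of order $m+\sqrt{mL/\mu}$ (see [16] and the discussion in [19]).

The present paper treats any number of terms, with any smoothness constants and any amount of nonconvexity. We attach an explicit number $\Lambda(I)$ to each group $I$ of terms. It turns out that essentially the only obstruction is the following: *in every group $I$, some term must be evaluated about $\sqrt{\Lambda(I)/\mu}$ times.*

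Section 2 proves that this criterion is sufficient and necessary. Section 3 applies it to the problem of [6] and to the total number of evaluations.

## 2. Main results

Consider the problem
$$F(x)=\sum_{i=1}^n f_i(x)\to\min_{x\in\mathbb R^d}.\tag{1}$$
Here $\nabla f_i$ is $L_i$-Lipschitz in the Euclidean norm, $L_i>0$, and $\hat f_i=f_i+\frac{\ell_i}2\|x\|^2$ is convex for a given $\ell_i\in[0,L_i]$. The function $F$ is convex and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. Put $L=\sum_iL_i$ and $\ell=\sum_i\ell_i$.

A call to $f_i$ returns its value and gradient at one point. Given $\nu>0$, we want a point $\hat x$ with
$$\mathbb EF(\hat x)-F(x_*)\le\nu R^2.\tag{2}$$
The method below does not use $R$. If $F$ is $\mu$-strongly convex, running it with $\nu=\mu/4$ halves the expected squared distance to $x_*$. Restarts then give any accuracy at the cost of a logarithmic factor.

For a nonempty set $I$ of indices define
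$$K(I)^2=\max\Big\{\sum_{i\in I}L_is_i:\ 0\le s_i\le L_i,\ \sum_{i\in I}s_i\le\ell\Big\},\qquad \Lambda(I)=\max\Big\{K(I),\ \max_{i\in I}L_i\Big\}.$$
The function $\Lambda$ is monotone in $I$, and $\Lambda(I)\le L$. We set $\Lambda(\emptyset)=0$. The criterion for budgets $N_1,\dots,N_n\ge1$ is
$$\Lambda(I)\le\nu\max_{i\in I}N_i^2\quad\text{for every nonempty }I.\tag{3}$$
For convex terms it says that $N_i\ge\sqrt{L_i/\nu}$. If $\ell_i=L_i$ for all $i$, then $\Lambda(I)=(\sum_{i\in I}L_i^2)^{1/2}$. In general the nonconvexity enters only through its total $\ell$, so a nonconvex term can make the convex ones more expensive.

### Sufficiency

Write $D_h(w,x)=h(w)-h(x)-\langle\nabla h(x),w-x\rangle$. The quantity $\Lambda$ controls the variance of gradient differences:
$$\sum_{i\in I}\|\nabla\hat f_i(x)-\nabla\hat f_i(w)\|^2\le4\Lambda(I)D_F(w,x)+4\Lambda(I)^2\|w-x\|^2.\tag{4}$$
To see this, let $w\ne x$ and $D_i=D_{\hat f_i}(w,x)$. Since $\hat f_i$ is convex and $2L_i$-smooth, $0\le D_i\le L_i\|w-x\|^2$, and the $i$-th summand in (4) is at most $4L_iD_i$ [13, Theorem 2.1.5]. Also
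$$\sum_{i\in I}D_i\le D_F(w,x)+\tfrac\ell2\|w-x\|^2 .$$
Dividing each $D_i$ in proportion to the two terms on the right, we get $D_i=D_i'+s_i\|w-x\|^2$. Here $D_i'\ge0$, $\sum_ID_i'\le D_F(w,x)$, and $s$ is feasible in the definition of $K(I)$. This gives (4).

**Three operations.** The method nests the regularization of Catalyst [12] and the contraction of the argument used in [5] and, recursively, in [3]. As in Katyusha [1], the variance is absorbed by a Bregman divergence from the snapshot.

A *task* is a pair $(\phi,a)$ with weight $a>0$ and
$$\phi(z)=\rho^{-1}\Phi(p+\rho z),$$
where $\rho>0$ and $\Phi-F$ is a known convex quadratic. Its *size* is $\theta=a\rho$. The method keeps global vectors $z,c_1,\dots,c_J$, all initially equal to $x_0$.

Executing a task returns a point $\bar z$. The execution is recursive and ends in *leaves*. The leaves $\sigma$ under a task have weights $\gamma_\sigma$ that sum to $a$, and each leaf estimates $\nabla F$ at one point $x_\sigma$. With $\zeta_\sigma=(x_\sigma-p)/\rho$, define the *defect* of the executed task as
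$$\Delta=a\phi(\bar z)-\sum_\sigma\gamma_\sigma\big[\phi(\zeta_\sigma)+\langle\nabla\phi(\zeta_\sigma),x_*-\zeta_\sigma\rangle\big].$$
It does not change when a constant is added to $\phi$. A task is executed in one of three ways.

*Leaf.* Suppose that $a\phi$ is $\frac12$-smooth. Form an estimate $\nabla\phi(z)+\xi$, return $z^+=z-a(\nabla\phi(z)+\xi)$, and replace $z$ by $z^+$. Smoothness gives $\Delta\le a\langle\nabla\phi(z),z^+-x_*\rangle+\frac14\|z^+-z\|^2$. Expand $\|z-x_*\|^2$ around $z^+$ and use $a\langle\xi,z-z^+\rangle\le a^2\|\xi\|^2+\frac14\|z^+-z\|^2$. The result is
$$\Delta\le\tfrac12\|z-x_*\|^2-\tfrac12\|z^+-x_*\|^2+a\langle\xi,x_*-z\rangle+a^2\|\xi\|^2.\tag{5}$$

*Splitting.* Let $a=a_1+\dots+a_T$, $A_t=a_1+\dots+a_t$ and $A_0=0$. For $t=1,\dots,T$, execute the task $(\phi_t,a_t)$ with
$$\phi_t(z)=\frac{A_t}{a_t}\,\phi\Big(\frac{A_{t-1}b_{t-1}+a_tz}{A_t}\Big).$$
If it returns $\bar z_t$, put $b_t=(A_{t-1}b_{t-1}+a_t\bar z_t)/A_t$. Finally return $b_T$. The $t$-th subtask has the same $\Phi$ and has size $\rho a_t^2/A_t\le\theta$. The defects $\Delta_t$ of the subtasks satisfy
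$$\Delta=\sum_t\Delta_t-\sum_{t\ge2}\frac{A_{t-1}}{a_t}\sum_{\sigma\text{ under }t}\gamma_\sigma D_\phi(b_{t-1},\zeta_\sigma).\tag{6}$$
Indeed, subtract the constant $\frac{A_{t-1}}{a_t}\phi(b_{t-1})$ from $\phi_t$. Then $a_t\phi_t(\bar z_t)=A_t\phi(b_t)-A_{t-1}\phi(b_{t-1})$, which telescopes. The linearization of $\phi_t$ at a leaf equals that of $\phi$ minus $\frac{A_{t-1}}{a_t}D_\phi(b_{t-1},\zeta_\sigma)$. All the divergences in (6) are nonnegative because $F$ is convex.

*Regularization with index $j$.* Execute $(\tilde\phi,a)$, where $\tilde\phi(z)=\phi(z)+\frac{2^{-j}}{2a}\|z-c_j\|^2$, and return its result. Then replace $c_j$ by $c_j^+=a^{-1}\sum_\sigma\gamma_\sigma\zeta_\sigma$. This operation adds $2^{-j}/\theta$ to the curvature of $\Phi$.

The linearization of $\|\cdot-c_j\|^2$ at $\zeta$, evaluated at $x_*$, equals $\|x_*-c_j\|^2-\|x_*-\zeta\|^2$. By Jensen's inequality, the defect $\tilde\Delta$ of $(\tilde\phi,a)$ therefore satisfies
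$$\Delta\le\tilde\Delta+2^{-j-1}\big(\|c_j-x_*\|^2-\|c_j^+-x_*\|^2\big).\tag{7}$$

**The method.** Let $\mathcal L=\lceil\log_2(4+4L/\nu)\rceil$. Fix a partition of the indices into groups $I_1,\dots,I_J$, some possibly empty, and numbers $M_j$ such that
$$M_1\ge1,\qquad M_{j+1}\ge\mathcal LM_j,\qquad\Lambda(I_j)\le\lambda_j:=\nu M_j^2.\tag{8}$$
Put $\lambda_{J+1}=4L$. The procedure $\mathrm{Run}_j$ executes a task of size $\theta$ as follows.

1. Split it into $T=\lceil2\sqrt{\theta\lambda_j}\rceil$ tasks with weights proportional to $1,2,\dots,T$. Each has size at most $4\theta/T^2\le1/\lambda_j$. If $j=J+1$, execute them as leaves. Otherwise call them *tasks of level $j$* and execute each of them by steps 2 and 3, in which $a,p,\rho$ refer to that task.
2. Regularize with index $j$.
3. Split the regularized task into $\mathcal L+1$ tasks with $A_t=2^{t-\mathcal L-1}a$. Execute the first as a leaf. Call the others *epochs of level $j$* and execute them by $\mathrm{Run}_{j+1}$. At the start of epoch $t$, evaluate $\nabla f_i(w)$ for all $i\in I_j$ at the snapshot $w=p+\rho b_{t-1}$.

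The output $\hat x$ is the point returned by $\mathrm{Run}_1(F,1/\nu)$. The recursion tree and all the weights are deterministic.

At a leaf $\sigma$ we estimate $\nabla F(x_\sigma)=\sum_i\nabla\hat f_i(x_\sigma)-\ell x_\sigma$ term by term. Let $i\in I_j$. If $\sigma$ lies in no epoch of level $j$, we evaluate $\nabla\hat f_i(x_\sigma)$ exactly. Otherwise let $w$ be the snapshot of that epoch, and let $a$ be the weight of the task of level $j$ that contains it. We use the estimate of [8],
$$\nabla\hat f_i(w)+\frac{\chi_i}{\pi}\big(\nabla\hat f_i(x_\sigma)-\nabla\hat f_i(w)\big),\qquad\pi=\min\{1,\,2^{j+3}\gamma_\sigma/a\},$$
where the $\chi_i$ are fresh independent Bernoulli variables with mean $\pi$.

The smoothness required at the leaves holds. No task has size above $1/\nu$, so every leaf has size at most $1/(4L)$. Step 3 reduces sizes by a factor of at least 4. Hence at a leaf $a\phi$ is smooth with constant at most $\frac14+\frac14\sum_j2^{-j}\le\frac12$.

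**Accuracy.** By convexity, the defect of the root task is at least $(F(\hat x)-F(x_*))/\nu$. We bound it from above by applying (5)–(7) throughout the tree.

The squared distances telescope to at most $\frac12(1+\sum_j2^{-j})R^2\le R^2$. The terms of (5) that are linear in $\xi$ have mean zero. It remains to absorb the terms $\gamma_\sigma^2\|\xi_\sigma\|^2$.

Let $\sigma$ lie in an epoch of level $j$. Let $a,\rho,\theta$ belong to the corresponding task of level $j$, so that $\theta\lambda_j\le1$. In step 3 we have $A_{t-1}=a_t$ for $t\ge2$. Thus (6), applied to the regularized function, subtracts at least
$$\frac{\gamma_\sigma}{\rho}\Big(D_F(w,x_\sigma)+\frac{2^{-j-1}}{\theta}\|w-x_\sigma\|^2\Big)\tag{9}$$
for this leaf and this level. On the other hand, $(1-\pi)/\pi\le2^{-j-3}a/\gamma_\sigma$. By (4), the group $I_j$ contributes at most
$$2^{-j-1}a\gamma_\sigma\big(\lambda_jD_F(w,x_\sigma)+\lambda_j^2\|w-x_\sigma\|^2\big)$$
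to the conditional expectation of $\gamma_\sigma^2\|\xi_\sigma\|^2$. Since $a=\theta/\rho$ and $\lambda_j\le1/\theta$, this does not exceed (9). The errors of different terms are independent, so their variances add. This proves (2).

**Number of calls.** Let $S_j$ be the sum of $\sqrt\theta$ over all tasks passed to $\mathrm{Run}_j$, and let $V_j$ be the number of tasks of level $j$. Step 1 at most doubles the sum of the square roots of the sizes. The same holds for step 3, because the epochs have sizes $\theta/4,\theta/8,\dots$. Hence $S_j\le4^{j-1}/\sqrt\nu$, and
$$V_1\le3M_1,\qquad V_j\le\mathcal LV_{j-1}+2\sqrt{\lambda_j}\,S_j\le\mathcal LV_{j-1}+2\cdot4^{j-1}M_j.$$
By (8) and induction, $V_j\le4^jM_j$.

A term in $I_j$ is called $\mathcal LV_j$ times at snapshots and at most $2^{j+3}V_j$ times in expectation by sampling. It is evaluated exactly at $V_1+\dots+V_j$ leaves. Altogether it is called at most
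$$8^{j+1}\mathcal LM_j\tag{10}$$
times in expectation.

Now let the budgets satisfy (3). Take increasing levels $M_j$, and put $i$ in the group of the least level that is at least $N_i$. Then $\Lambda(I_j)\le\nu M_j^2$. We use two choices of levels.

- For arbitrary budgets take $M_j=\mathcal L^{j-1}2^{j(j-1)/2}$. If $i\in I_j$, then $M_j\le\mathcal L2^{j-1}N_i$ and $j\le2+\sqrt{2\log_2N_i}$.
- If the budgets take at most $J$ values, select the largest value. Then repeatedly select the largest value that is at most $1/\mathcal L$ times the last one selected. This gives at most $J$ levels, and $M_j\le\mathcal LN_i$ for $i\in I_j$.

Substituting in (10), we arrive at the following result.

**Theorem 1.** *If $N_1,\dots,N_n\ge1$ satisfy (3), the method above attains (2), and the expected number of calls to each $f_i$ is*
$$O\big(\mathcal L^2\,N_i\,2^{6\sqrt{\log_2N_i}}\big).$$
*If the budgets take at most $J$ distinct values, it is $O(8^J\mathcal L^2N_i)$. The hidden constants are absolute.*

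### Necessity

Fix a nonempty $I$ and $T\ge1$, and let $x_0=0$. We construct a random instance that is hard for every method with at most $T$ expected calls to each term of $I$.

The instance is a chain of $P=\lfloor8T\rfloor+1$ stages with hidden directions, in the manner of [4, 16]. Information spread over all terms has been used for nonconvex objectives in [14], and stages with one direction per term and an exit gate appear in [17]. Here the difficulty is to keep the sum convex although the gate is not.

We first assume that $K:=K(I)\ge2\max_IL_i$. Take a maximizer $s$ in the definition of $K$, and discard from $I$ the indices with $s_i=0$. Put
$$S=\sum_Is_i,\qquad e_i=\frac{\sqrt{L_is_i}}K,\qquad\kappa=\frac K4,\qquad\tau=\frac R{16P\sqrt{2P+1}}.$$
Then $\|e\|=1$. Also $K^2\le S\max_IL_i$ gives $K\le S/2$.

The variable $x$ consists of blocks $Z_t\in\mathbb R^D$ for $t\le P+1$, and $Y_{t,i}\in\mathbb R^D$ for $t\le P$, $i\in I$. Draw independent uniform unit vectors $v_t,u_{t,i}\in\mathbb R^D$ and put
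$$z_t=\langle v_t,Z_t\rangle,\quad y_{t,i}=\langle u_{t,i},Y_{t,i}\rangle,\quad\bar y_t=\langle e,y_t\rangle,\quad y_t^\perp=y_t-\bar y_te.$$

Define $\psi$ by $\psi(0)=0$ and $\psi'(r)=\min\{1,(r-1)_+\}$. It is convex and nondecreasing, vanishes for $r\le1$, and satisfies $r-\frac32\le\psi(r)\le r_+$. All functions below have Lipschitz gradients, and bounds on Hessians are meant almost everywhere. The letters $c,C,C_1,C_2$ denote positive absolute constants.

**Couplings.** For a small $\delta>0$ and $\beta_i=\sqrt{L_i/s_i}\ge1$, let
$$q_i(y,z)=s_i\delta^2\Big[\psi\Big(\frac{(\beta_iy-z)^2}{2\delta^2}+\sqrt{1+\frac{z^2}{\delta^2}}-1\Big)-\frac12\Big(\frac{|z|}\delta-3\Big)_+^2\Big].$$
This function vanishes near the origin. As $\delta\to0$, it tends to $\frac{L_i}2y^2-Ke_iyz$ uniformly on bounded sets.

The first summand in the brackets is convex, and $|\beta_iy-z|\le2\delta$ wherever $\psi''\ne0$. Hence $-s_i\preceq\nabla^2q_i\preceq CL_i$. For $|z|<3\delta$ the Hessian is positive semidefinite. For $|z|>3\delta$ the argument of $\psi$ exceeds 2, so the Hessian form is at least $L_i\,dy^2-2Ke_i\,dy\,dz$.

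**Gates.** Let
$$\Gamma_t=\kappa\tau^2\,\psi\Big(\frac{\bar y_t-z_{t+1}}\tau-2\sqrt{1+\frac{\|y_t^\perp\|^2}{\tau^2}}\Big).$$
Its Hessian has norm at most $6\kappa$, and its Hessian form is at least $-2\kappa\|dy_t^\perp\|^2$.

The gate stays closed until half of the stage is known. Suppose that $U\subseteq I$ has $\sum_Ue_i^2\ge\frac12$, and that $|z_{t+1}|$ and all $|y_{t,i}|$, $i\in U$, are at most $\eta\le\tau/(4\sqrt n)$. Restricting the identity $\bar y_te=y_t-y_t^\perp$ to $U$ gives $|\bar y_t|\le\sqrt2(\|y_t^\perp\|+\sqrt n\,\eta)$. The argument of $\psi$ is then less than 1, so $\Gamma_t$ vanishes near the point.

**The terms.** For $i\in I$ put
$$h_i=\sum_{t=1}^Pq_i(y_{t,i},z_t)+\frac{s_i}S\sum_{t=1}^P\Big(\frac K2\|Z_t\|^2+\sum_{r\in I}\frac{K-L_r}2\|Y_{t,r}\|^2+\Gamma_t\Big).$$
Couplings of different stages act on orthogonal subspaces, and so do different gates. Since $K\le S$, it follows that $-Cs_i\preceq\nabla^2h_i\preceq CL_i$. Moreover, $h_i(0)=0$ and $\nabla h_i(0)=0$.

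The sum $H=\sum_Ih_i$ is convex. Consider its part belonging to stage $t$, without the gate. Where $|z_t|>3\delta$, its Hessian form is at least $K\|dy_t-e\,dz_t\|^2$. Where $|z_t|<3\delta$, it is at least $\frac K2\|dy_t\|^2$. In both cases it is at least $2\kappa\|dy_t^\perp\|^2$, which offsets the gate.

Next we make distant queries useless. Let $\omega$ be a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put
$$\tilde h_i=\omega(\|x\|/R)\,h_i+C_1L_i(\|x\|-R/2)_+^2,\qquad G=\sum_I\tilde h_i-\kappa\tau z_1.$$
The first summand of $\tilde h_i$ is $CL_i$-smooth and has absolute value at most $CL_i\|x\|^2$. Choose $C_1$ so large that $\nabla^2\tilde h_i\succeq0$ and $\tilde h_i\ge L_i\|x\|^2$ for $\|x\|\ge R$.

Then $-C_2s_i\preceq\nabla^2\tilde h_i\preceq C_2L_i$ everywhere, and $G$ is convex. Furthermore, $G>0=G(0)$ for $\|x\|\ge R$.

**The gap.** As $\delta\to0$, stage $t$ of $H$ without its gate tends to a function that is at least
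$$\tfrac K2\|y_t-z_te\|^2\ge\kappa\|y_t^\perp\|^2+\kappa\tau(z_t-\bar y_t)-\tfrac18\kappa\tau^2 .$$
From $\psi(r)\ge r-\frac32$ and $2\sqrt{1+r^2}\le2+r^2$ we get
$$\Gamma_t\ge\kappa\tau(\bar y_t-z_{t+1})-\kappa\|y_t^\perp\|^2-\tfrac72\kappa\tau^2.$$
Summing over $t$ gives, uniformly for $\|x\|\le R$,
$$G(x)\ge-\kappa\tau z_{P+1}-4P\kappa\tau^2-o(1).$$

Let $x^\circ$ be the point with $Z_t=8P\tau v_t$ and $Y_{t,i}=8P\tau e_iu_{t,i}$. It has norm $R/2$, and $G(x^\circ)=-8P\kappa\tau^2+o(1)$. Fix a sufficiently small $\delta$. Then, whenever $|z_{P+1}|\le\tau$ or $\|x\|\ge R$,
$$G(x)-G(x^\circ)\ge2P\kappa\tau^2\ge c\,\Lambda(I)R^2/T^2.\tag{11}$$

**What a method can learn.** Let $\mathsf n_i$ be the number of calls to term $i$, and suppose that $\mathbb E\sum_Ie_i^2\mathsf n_i\le T$. Stop the method just before $\sum_Ie_i^2\mathsf n_i$ would exceed $4T$. By Markov's inequality, this changes its run with probability at most $\frac14$.

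We run the stopped method against a censored oracle. This oracle keeps a stage number $t$ and a set $U$. Initially $t=1$, $U=I$, and only $v_1$ is revealed. A call to term $i\in I$ is treated as follows.

- The oracle reveals $u_{t,i}$ and removes $i$ from $U$.
- It answers for the function $\tilde h_i$ from which the couplings of stages after $t$ and the gates $\Gamma_t,\dots,\Gamma_P$ have been deleted.
- If now $\sum_Ue_r^2<\frac12$, it reveals all $u_{t,r}$ and $v_{t+1}$, increases $t$ by one, and resets $U=I$.

The answers depend only on revealed vectors. Completing a stage increases $\sum_Ie_i^2\mathsf n_i$ by more than $\frac12$. So at most $8T<P$ stages are completed, and $v_{P+1}$ is never revealed.

Fix $\eta\le\tau/(4\sqrt n)$ so small that every $q_i$ vanishes near the square $[-\eta,\eta]^2$. Call a point *generic* if its norm exceeds $2R$, or if its inner products with all currently unrevealed vectors are at most $\eta$ in absolute value. At a generic query the deleted functions have no effect near the query point, so the censored answer is the true one.

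In the censored run, the unrevealed vectors remain uniform given the past. For a point of norm at most $2R$, Chebyshev's inequality bounds the probability that one given inner product exceeds $\eta$ in absolute value by $4R^2/(D\eta^2)$. There are at most $4T/\min_Ie_i^2$ queries to $I$. For $D$ large enough, independently of the method, all queries and the output are therefore generic with probability at least $\frac34$.

On this event the censored and true runs coincide. Consequently, the output of the original method satisfies (11) with probability at least $\frac12$.

**The remaining case.** If $K(I)<2\max_IL_i$, the classical chain suffices. Keep only an index $i\in I$ with the largest $L_i$, and delete the blocks $Y$. Put $\kappa=L_i\ge\Lambda(I)/2$, $s_i=S=0$, $e_i=1$, and
$$h_i=\kappa\tau^2\sum_{t=1}^P\psi\big((z_t-z_{t+1})/\tau\big).$$
This function is convex and $4L_i$-smooth. The construction of $G$ is unchanged, and (11) follows from $\psi(r)\ge r-\frac32$. On its $t$-th call the censored oracle reveals $v_{t+1}$ and keeps the first $t$ summands. The rest of the argument is the same.

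**The instance of (1).** Assume that $\Lambda(I)\ge C\nu T^2$, so that in particular $\nu\le L/2$. For all indices not used above, set $\tilde h_i=0$ and $s_i=0$. Define
$$f_i=\frac{\tilde h_i}{4C_2}+\frac18\Big(s_i-\frac S\ell\,\ell_i\Big)\|x\|^2+\frac{\nu L_i}{2L}\|x\|^2,$$
where $S/\ell=0$ if $\ell=0$. Add $-\kappa\tau z_1/(4C_2)$ to one term of $I$. The middle summands cancel in the sum. They transfer the permitted nonconvexity to the terms that need it.

Since $S\le\ell$ and $s_i\le L_i$, we have $-\ell_i\preceq\nabla^2f_i\preceq L_i$. The sum $F=G/(4C_2)+\frac\nu2\|x\|^2$ is $\nu$-strongly convex, and $\|x_*\|\le R$. By (11), with probability at least $\frac12$,
$$F(\hat x)-F(x_*)\ge\frac{c\,\Lambda(I)R^2}{4C_2T^2}-\frac{\nu R^2}8 .$$
For large $C$ the right side exceeds $2\nu R^2$.

Finally, if the $L_i$, $i\in I$, are equal, the $s_i$ can be chosen equal. In the first case this gives $e_i^2=1/|I|$. We have proved the following.

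**Theorem 2.** *There is an absolute constant $C$ with this property. Let $T\ge1$ and $\Lambda(I)\ge C\nu T^2$. In sufficiently high dimension, every randomized method that makes at most $T$ expected calls to each $f_i$, $i\in I$, violates (2) on some instance of (1) with $\nu$-strongly convex $F$. This holds even if the terms outside $I$ are known explicitly.*

*If the $L_i$, $i\in I$, are equal and $K(I)\ge2L_i$, the same conclusion holds for every method that makes at most $T|I|$ expected calls to the group $I$ in total.*

Together the two theorems describe all trade-offs between the budgets. For any ordering $i_1,\dots,i_n$ of the terms, the budgets
$$N_{i_r}=\max\Big\{1,\sqrt{\Lambda(\{i_1,\dots,i_r\})/\nu}\Big\}$$
satisfy (3). Conversely, ordering the terms by their budgets shows that every vector satisfying (3) dominates one of these. For example, for nonconvex terms with a common constant $L_1$, the $r$-th term needs about $r^{1/4}\sqrt{L_1/\nu}$ calls. Any one term can be called at its own classical rate, but not all of them at once.

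We do not know whether the factor $2^{6\sqrt{\log_2N_i}}$ can be removed when the budgets range over many scales. Also, the hard instances are not quadratic, so Theorem 2 does not settle the version for linear systems raised in [19].

## 3. Application

We return to the problem of [6],
$$F(x)=f(x)+\frac1m\sum_{k=1}^mg_k(x)\to\min_x .$$
Here $F$ is $\mu$-strongly convex, the $g_k$ are convex and $L_g$-smooth, and $f$ is $L_f$-smooth. Let $f+\frac{\ell_f}2\|x\|^2$ be convex, where $0\le\ell_f\le L_f$. Without further information on $f$, one has $\ell_f=L_f$.

For the group of all the terms $g_k/m$, the value of $\Lambda$ is
$$\Lambda_g=\max\Big\{\frac{L_g}m,\ \sqrt{\frac{L_g\min\{\ell_f,L_g\}}m}\Big\}.$$
Also $\Lambda(\{f\})=L_f$, and every group has $\Lambda\le\sqrt2\max\{L_f,\Lambda_g\}$. So (3) holds with two budget values: $1+\sqrt{2L_f/\nu}$ for $f$, and $1+\sqrt{2\Lambda_g/\nu}$ for each $g_k$.

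By Theorem 1 with restarts, the problem is solved with $\tilde O(1+\sqrt{L_f/\mu})$ evaluations of $\nabla f$ and
$$\tilde O\Big(m+\sqrt{\frac{mL_g}\mu}+\frac{m^{3/4}\big(L_g\min\{\ell_f,L_g\}\big)^{1/4}}{\sqrt\mu}\Big)\tag{12}$$
evaluations of $\nabla g_k$. No relation between $m$, $L_f$ and $L_g$ is needed. The product in the last term has the same form as in the upper bound of [2] for terms with unequal upper and lower curvature. In [2] the oracles are not separated.

Both counts are optimal up to logarithms. The count for $\nabla f$ is necessary by Theorem 2 with $I=\{f\}$. The first two terms of (12) are necessary already for $f=0$ [16]. Whenever the third term exceeds them by a large constant factor, it is necessary by the last part of Theorem 2, even if $f$ is a known multiple of $\|x\|^2$.

For $\ell_f=L_f$, the third term equals the second multiplied by $\min\{mL_f/L_g,\,m\}^{1/4}$. Thus $mL_f\le L_g$ is the true threshold for the bound $\tilde O(\sqrt{mL_g/\mu})$ of [6]. For convex $f$ the third term vanishes, and the condition can be dropped. Table 1 compares the methods beyond the threshold.

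| Algorithm | Evaluations of $\nabla f$ | Evaluations of $\nabla g_k$ | Reference |
|---|---|---|---|
| Fast gradient method | $\sqrt{L_g/\mu}$ | $m\sqrt{L_g/\mu}$ | [13] |
| Sliding | $\sqrt{L_f/\mu}$ | $m\sqrt{L_g/\mu}$ | [9] |
| Sliding with variance reduction | $\sqrt{L_f/\mu}$ | $m\sqrt{L_f/\mu}$ | scheme of [6] |
| Nested method | $\sqrt{L_f/\mu}$ | $m^{3/4}(L_fL_g)^{1/4}/\sqrt\mu$ | Theorem 1 |
| Lower bound | $\sqrt{L_f/\mu}$ | $m^{3/4}(L_fL_g)^{1/4}/\sqrt\mu$ | Theorem 2, [16] |

*Table 1. Comparison for $\mu\le L_g/m\le L_f\le L_g$ and possibly nonconvex $f$. Logarithmic factors are omitted.*

As a second application, consider the total number of calls in (1) when $\ell_i=L_i$ for all $i$. Put $W=\sum_iL_i^{2/5}$. The budgets $N_i=1+L_i^{2/5}W^{1/4}/\sqrt\nu$ satisfy (3), because $\sum_IL_i^2\le W\max_IL_i^{8/5}$. Hence, up to the factors in Theorem 1, the total is
$$n+\frac1{\sqrt\nu}\Big(\sum_{i=1}^nL_i^{2/5}\Big)^{5/4}.\tag{13}$$

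The exponent $2/5$ is optimal. Order the constants so that $L_1\ge\dots\ge L_n$. Some $r$ satisfies $rL_r^{2/5}\ge W/(1+\ln n)$. Lower the first $r$ constants to $L_r$, which only shrinks the class, and apply Theorem 2 to this group. Use the last part of the theorem if $r\ge4$, and a single term otherwise. It follows that
$$c\,r^{5/4}\sqrt{L_r/\nu}\ \ge\ c\,W^{5/4}\nu^{-1/2}(1+\ln n)^{-5/4}$$
calls are necessary whenever the right side is at least $n$.

For equal constants this gives the lower bound of order $n^{3/4}\sqrt{L/\nu}$ for individually smooth terms, matching [2]. For unequal constants, Hölder's inequality shows that (13) never exceeds $n+n^{3/4}\sqrt{L/\nu}$, which in turn is at most the bound of [2] with nonuniform sampling. The gain can be large. For $L_i=i^{-5/2}$, the second term of (13) is smaller than $n^{3/4}\sqrt{L/\nu}$ by the factor $n^{3/4}$, up to logarithms.
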